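# The Exact Smoothness of Distributions Drawn from Dirichlet Diffusion Tree Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** I determine how smooth a distribution on $\mathbb R^p$ drawn from a Dirichlet diffusion tree prior is. For any divergence function whose integral is finite before time one and infinite at time one, I find the almost sure local Besov exponent in $L^q$, for every $1\le q\le\infty$, and show that it is the same on all open sets. For the divergence function $c/(1-t)$, I find exactly which Hölder classes contain the density, boundary cases included. There is a $C^\alpha$ density if and only if $\alpha<c-p/2$ and $\alpha\le 2\gamma c-p$, where $\gamma\approx0.5126$ is an explicit constant. In particular, there is a continuous density if and only if $c\ge p/(2\gamma)\approx0.9755\,p$. For smaller $c$, the distribution has a bounded density on no open set. With different constants, these results also hold for Pitman-Yor diffusion trees with discount less than one.

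## 1 Introduction

Choosing a prior for an unknown density commits us to beliefs about how smooth that density is. For the Dirichlet diffusion tree priors of Neal (2001), these beliefs are hard to read off from the definition. Data points are generated as the ends of Brownian paths that separate at rates set by a "divergence function", $a(t)$. The distribution from which the points are drawn appears only as a limit.

Neal proved that this procedure is exchangeable, so that it defines a random distribution, and that this distribution has no atoms when $a$ has infinite integral. Knowles and Ghahramani (2011) extended these results to Pitman-Yor diffusion trees. For $a(t)=c/(1-t)$ in $p$ dimensions, Neal conjectured that a density exists when $c>p/2$ and not when $c<p/2$. His evidence came from a nearest-neighbor test, whose justification, as he pointed out, assumes that the density is continuous. His formula for the difference of two data points implies that the expected squared modulus of the Fourier transform is of order $|\xi|^{-2c}$. This gives a square-integrable density when $c>p/2$ and a continuous one when $c>p$. I know of no sharper published result on the smoothness of these distributions.

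In this paper, I find the smoothness exactly. Theorem 1 gives the number of derivatives in every $L^q$, on every open set, for any locally integrable divergence function with infinite integral. Theorem 2 gives a necessary and sufficient condition for a $C^\alpha$ density when $a(t)=c/(1-t)$. Smoothness is limited both by the combined fluctuations of many small clusters and by the peaks due to a few heavy ones. The Hölder exponent allowed by the first effect is never attained. The exponent allowed by the second is attained whenever it is non-negative and is the smaller of the two. As a result, the density is still continuous at the critical value of $c$.

The closest earlier work concerns random self-similar measures. Jordan, Pollicott, and Simon (2007) and Benjamini, Gurel-Gurevich, and Solomyak (2009) study absolute continuity for measures made by branching with shrinking random steps. Bárány and Rams (2024) obtain a Hölder continuous density on the line, for bounded steps with a sufficiently smooth law, when the mass of each branch is bounded by a constant times a power greater than one of its scale. They do not find the exact exponent or treat the boundary case. Barral and Feng (2016) find phase transitions in the $L^q$ spectra of projected cascade measures.

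I use the theory of homogeneous fragmentations (Bertoin 2001; Bertoin and Rouault 2005), and borrow two further ideas. Proving continuity by applying concentration inequalities to martingale increments on a fine grid follows Shmerkin and Suomala (2018). Controlling a critical branching random walk by counting its visits to each level along lines of descent follows Aïdékon, Hu, and Shi (2024). Their sums run along one line of descent. A density also collects contributions from other lines that pass nearby, and cancellation among these is needed here.

Section 2 defines the prior and describes its clusters. The main theorems are stated in Section 3, with their consequences for Neal's two families of divergence functions, and are proved in Sections 4 and 5. Section 6 treats related priors, and Section 7 discusses what is not settled here.

## 2 The Dirichlet diffusion tree prior and its clusters

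I set the diffusion variance to one, which only rescales space. I assume throughout that $a(t)\ge0$, and that

$$A(t)=\int_0^t a(u)\,du\quad\text{is finite for } t<1 \text{ and tends to infinity as } t\to1. \tag{1}$$

The $N(0,sI)$ density is written $\phi_s$, and convolution with $\phi_0$ is the identity. The letters $C$ and $\delta$ denote positive constants that may change from line to line. They are deterministic in bounds on probabilities and expectations, but may be random in almost sure bounds.

### 2.1 The tree as a fragmentation process

Each data point is the position at time one of a path that starts at the origin of $\mathbb R^p$. The first path is a Brownian motion. Each later path starts along the tree formed by its predecessors. On a segment used by $m$ of them, it leaves the tree at rate $a(t)/m$. At a fork, it takes a branch with probability proportional to the number of earlier paths on that branch. After leaving the tree, it is an independent Brownian motion. By exchangeability, the empirical distribution of the data converges almost surely to a random distribution, $\mu$.

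Call a maximal set of paths that are still together at time $t$ a *cluster* at time $t$. The factorization in Section 2.3 of Neal (2001) shows that, on the clock $u=A(t)$, the clusters among finitely many paths split independently. A cluster of $n_1+n_2$ paths splits into two specified sets of sizes $n_1$ and $n_2$ at rate

$$\frac{(n_1-1)!\,(n_2-1)!}{(n_1+n_2-1)!}=\int_0^1x^{n_1}(1-x)^{n_2}\,\frac{dx}{x(1-x)}.$$

The clusters therefore form a homogeneous fragmentation that loses no mass, with binary dislocation measure $dx/(x(1-x))$ on $[1/2,1)$. The same fragmentation underlies the critical beta-splitting tree (Aldous and Janson 2024). Its moments are governed by

$$\kappa(q)=\int_{1/2}^1\frac{1-x^q-(1-x)^q}{x(1-x)}\,dx=\int_0^1\frac{1-x^{q-1}}{1-x}\,dx. \tag{2}$$

A cluster $v$ has a position $X_v$ and a mass $m_v$, which is the limiting fraction of paths in it. Let $\mathcal F_t$ be generated by the clusters and paths up to time $t$. The proofs will use only the following four facts. The assertions about masses in the first three are standard for homogeneous fragmentations that lose no mass; see Bertoin and Rouault (2005), equations (3) to (7), Proposition 1, Theorem 3, and Section 3.2.

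**(F1)** The masses at time $t$ sum to one. Given $\mathcal F_t$, the clusters at time $t$ evolve independently, each as a fresh copy of the fragmentation, with masses multiplied by $m_v$ and paths started from $X_v$. Given the whole fragmentation, the motions along different segments of the tree are independent Brownian motions. Hence $\mu=\sum_vm_v\mu_v$, where $\mu_v$ is the limiting empirical distribution of the data in $v$. Given $\mathcal F_t$, the $\mu_v$ are independent, with means $N(X_v,(1-t)I)$.

**(F2)** For $\beta\ge1$, a function $\chi\ge0$, and a cluster $v$ at time $t\le t'<1$,

$$\mathbb E\Big[\sum_{j\subset v\text{ at time }t'}m_j^\beta\chi(X_j)\,\Big|\,\mathcal F_t\Big]=m_v^\beta\, e^{-\kappa(\beta)(A(t')-A(t))}(\phi_{t'-t}*\chi)(X_v).$$

**(F3)** The function $\kappa$ is continuous on $[1,\infty)$ with $\kappa(1)=0$, and is smooth on $(1,\infty)$ with $\kappa''<0$. The ratio $\kappa(q)/q$ increases up to a point $q_*\in(1,\infty)$ and then decreases. The martingale $W_\beta(t)=e^{\kappa(\beta)A(t)}\sum_vm_v^\beta$ is uniformly integrable for $1<\beta<q_*$.

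**(F4)** Almost surely, there are infinitely many clusters at some time $t<1$.

To see (F4), fix $t$ with $A(t)>0$. Whatever the first $m$ paths do, the next one starts a new cluster by time $t$ with probability at least $1-e^{-A(t)/m}$. These bounds have infinite sum, so the conditional Borel-Cantelli lemma applies.

Define

$$\gamma=\frac{\kappa(q_*)}{q_*}=\kappa'(q_*),\qquad h(q)=\begin{cases}\kappa(q)/q&\text{if }1\le q\le q_*\\ \gamma&\text{if }q_*\le q\le\infty.\end{cases} \tag{3}$$

The function $h$ is non-decreasing, and is continuously differentiable on $(1,\infty)$. For the $\kappa$ in (2), we have $\kappa(2)/2=\kappa(3)/3=1/2$, so $2<q_*<3$ and $\gamma>1/2$. Numerically, $q_*\approx2.41$ and $\gamma\approx0.5126$.

### 2.2 Masses of clusters

Let $t_n=1-4^{-n}$ and $u_n=A(t_n)$. The clusters at time $t_n$ make up *generation* $n$. I write $|v|=n$ for these, and abbreviate $\mathcal F_{t_n}$ to $\mathcal F_n$. By (F1), $\mathbb E[\mu\,|\,\mathcal F_n]$ has density

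$$f_n(x)=\sum_{|v|=n}m_v\,\phi_{4^{-n}}(x-X_v). \tag{4}$$

Let $\mathcal T$ consist of the times $t_n$ and the first times at which $A$ reaches each positive integer. Let $\|m(t)\|_q$ be the $\ell^q$ norm of the masses at time $t$.

**Lemma 1.** *Fix $1<q\le\infty$, $1<\beta<q_*$, and a non-empty open set $U$. Almost surely:*

(a) *$\|m(t)\|_q\le Ce^{-h(q)A(t)}$ for all $t\in\mathcal T$.*

(b) *$\liminf_n e^{\kappa(\beta)u_n}\sum_{|v|=n,\,X_v\in U}m_v^\beta>0$.*

(c) *The $\ell^q$ norm of the masses in generation $n$ with $X_v\in U$ is $\exp(-(h(q)+o(1))u_n)$.*

*Proof.* For $q\le q_*$, part (a) holds because the non-negative martingale $W_q$ is almost surely bounded. For larger $q$, use $\|m\|_q\le\|m\|_{q_*}$.

For (b), take a continuous $\chi\not\equiv0$ with $0\le\chi\le1$ and compact support in $U$. By (F2),

$$M_n=e^{\kappa(\beta)u_n}\sum_{|v|=n}m_v^\beta(\phi_{4^{-n}}*\chi)(X_v)$$

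is a martingale, bounded by $W_\beta(t_n)$. Since $\phi_{4^{-n}}*\chi\to\chi$ uniformly, it suffices to show that its limit $M$ is positive.

For each $v$ in a fixed generation $k$, we have $M\ge e^{\kappa(\beta)u_k}m_v^\beta M^{(v)}$, where $M^{(v)}$ is the corresponding limit for the process started from $v$. Given $\mathcal F_k$, the $M^{(v)}$ are independent. By uniform integrability they have means $(\phi_{4^{-k}}*\chi)(X_v)>0$, and each is bounded by a copy of the integrable variable $\lim_t W_\beta(t)$. Hence $P(M^{(v)}>0\,|\,\mathcal F_k)$ is bounded away from zero for $X_v$ in any bounded set.

Given the fragmentation, each $X_v$ is $N(0,t_kI)$. If generation $k$ is infinite, Fatou's lemma shows that a ball contains infinitely many of the $X_v$ with conditional probability at least its $N(0,t_kI)$ measure. So almost surely some ball does. Thus $M>0$ almost surely on the event that generation $k$ is infinite, and (F4) gives (b).

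For $q<q_*$, part (c) follows from (a) and (b). For $q\ge q_*$, take $1<\beta<\beta'<q_*$ and use

$$\Big(\max_{X_v\in U}m_v\Big)^{\beta'-\beta}\ \ge\ \sum_{X_v\in U}m_v^{\beta'}\Big/\sum_vm_v^\beta\ \ge\ \delta\, e^{-(\kappa(\beta')-\kappa(\beta))u_n},$$

which holds for large $n$. The slope $(\kappa(\beta')-\kappa(\beta))/(\beta'-\beta)$ tends to $\gamma$ as $\beta,\beta'\to q_*$. ∎

### 2.3 A bound for sums over descendants

The next lemma says that a sum over descendants is unlikely to be large unless some single ancestor is expected to contribute a lot to it. The proof is an exponential supermartingale argument of the kind used for critical branching processes.

**Lemma 2.** *Let $s_0<\dots<s_J<1$, and let $z$ be a cluster at time $s_0$. Attach an $\mathcal F_{s_k}$-measurable number $E_v\ge0$ to each cluster $v\subset z$ at each time $s_k$. For $k<J$, let $Y_v$ be the sum of $E_j$ over the clusters $j\subset v$ at time $s_{k+1}$. Suppose that, given $\mathcal F_{s_k}$, these $Y_v$ are independent with means $E_v$. Let $Z$ be the sum of the $E_v$ at time $s_J$, and let $Y^*$ be the supremum of $E_z$ and all the $Y_v$. Then for $B>0$ and $\lambda\ge1$,*

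$$P\big(Z>\lambda(J+1)B,\ Y^*\le B\ \big|\ \mathcal F_{s_0}\big)\le4e^{-\lambda}\min(1,E_z/B).$$

*Proof.* We may assume that $B=1$ and $E_z\le1$. Delete the descendants of every $v$ with $Y_v>1$, and let $Z_k$ be the sum of the remaining $E_v$ at time $s_k$. Then $Z_J=Z$ when $Y^*\le1$. Since $e^{\theta y}\le1+(e^\theta-1)y$ for $0\le y\le1$, we have for $\theta>0$

$$\mathbb E\big[\exp(\theta Y_v1_{\{Y_v\le1\}})\,\big|\,\mathcal F_{s_k}\big]\le\exp((e^\theta-1)E_v).$$

If $\theta=1/(k+2)$, then $e^\theta-1\le1/(k+1)$. So $\exp(Z_k/(k+1))$ is a supermartingale. Markov's inequality applied to $\exp(Z_J/(J+1))-1$ bounds the probability by $(e^{E_z}-1)/(e^\lambda-1)\le4E_ze^{-\lambda}$. ∎

I will apply this with $s_J=t_n$ to the sum

$$Z_Q=\sum_{|v|=n,\ X_v\in Q}m_v^\beta,$$

where $Q$ is a dyadic cube of side $2^{-n}$. For a cluster $v$ at time $s$, the number attached is its expected contribution,

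$$E_v(Q)=m_v^\beta\, e^{-\kappa(\beta)(u_n-A(s))}\,(\phi_{t_n-s}*1_Q)(X_v). \tag{5}$$

The hypotheses of Lemma 2 hold by (F1) and (F2). The last factor in (5) sums to one over $Q$, and satisfies

$$\phi_{t_n-s}*1_Q\le C\rho(s),\qquad\text{where }\rho(s)=\big(4^{-n}/(1-s)\big)^{p/2}. \tag{6}$$

This is trivial if $1-s\le2\cdot4^{-n}$, and otherwise follows from $t_n-s\ge(1-s)/2$.

## 3 Smoothness of distributions produced from the prior

I measure smoothness using the Besov spaces $B^s_q=B^s_{q,\infty}(\mathbb R^p)$. Roughly, these consist of the generalized functions with $s$ derivatives in $L^q$, where $s$ may be fractional or negative. Say that $\mu$ is *locally in $B^s_q$ on $U$* if $\chi\mu\in B^s_q$ for every smooth $\chi$ with compact support in $U$. Let $s_U(q)$ be the supremum of the $s$ for which this holds.

The divergence function turns out to affect $s_U(q)$ only through its *index*,

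$$c=\liminf_{t\to1}\frac{A(t)}{-\log(1-t)}\ \in[0,\infty].$$

For $a(t)=c/(1-t)$, the index is the parameter $c$. When the index is finite, let

$$g(q)=2c\,h(q)-p\,(1-1/q). \tag{7}$$

Note that $g$ is strictly decreasing on $[q_*,\infty]$.

**Theorem 1.** *Assume (1). If $c<\infty$, then almost surely $s_U(q)=s(q)$ for all non-empty open sets $U$ and all $1\le q\le\infty$, where*

$$s(q)=\begin{cases}\max\{g(\beta):q\le\beta\le2\}&\text{if }1\le q\le2\\[2pt] \min\{g(2),\,g(q)\}&\text{if }2\le q\le\infty.\end{cases} \tag{8}$$

*If $c=\infty$, then almost surely $\mu$ has an infinitely differentiable density.*

### 3.1 Priors with $a(t)=c/(1-t)$

For $\alpha\ge0$, let $C^\alpha$ consist of the functions with bounded continuous derivatives up to order $\lfloor\alpha\rfloor$. If $\alpha$ is not an integer, the highest derivatives must also be Hölder continuous with exponent $\alpha-\lfloor\alpha\rfloor$.

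**Theorem 2.** *Let $a(t)=c/(1-t)$ with $0<c<\infty$, and let $\alpha\ge0$. If*

$$\alpha<g(2)\quad\text{and}\quad\alpha\le g(\infty), \tag{9}$$

*then almost surely $\mu$ has a density in $C^\alpha(\mathbb R^p)$. Otherwise, almost surely there is no non-empty open set on which $\mu$ is locally in $B^\alpha_\infty$. In particular, there is then none on which it has a $C^\alpha$ density or, if $\alpha=0$, a bounded density.*

For the Dirichlet diffusion tree, $g(2)=c-p/2$ and $g(\infty)=2\gamma c-p$. So there is a continuous density exactly when $c\ge p/(2\gamma)$. From there up to $c=p/(4\gamma-2)\approx19.9\,p$, the best Hölder exponent is $2\gamma c-p$, and it is attained. At and beyond that point, the best exponent is $c-p/2$, and it is not attained.

Theorem 1 also gives thresholds for integrability. For $q>1$, the sign of $g(q)$ is that of $c-c_q$, where

$$c_q=\frac{p\,(1-1/q)}{2h(q)}.$$

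By concavity of $\kappa$, the value $c_q$ increases with $q$, so $s(q)$ also has the sign of $c-c_q$. Hence $\mu$ has a density that is locally in $L^q$ if $c>c_q$, and has an $L^q$ density on no open set if $c<c_q$.

We have $c_2=p/2$, while $c_q\to p/(2\kappa'(1))=3p/\pi^2$ as $q\to1$. Neal's value of $p/2$ is thus the threshold for square integrability. Contrary to his conjecture, a density also exists when $3p/\pi^2<c<p/2$. Throughout the range $3p/\pi^2<c<p/(2\gamma)$, the density is essentially unbounded on every open set. Of the priors in this family that Neal tested, only the one with $p=c=1$ gives a continuous density, and its Hölder exponent is $2\gamma-1\approx0.025$.

### 3.2 Priors with $a(t)=b+b'/(1-t)^2$

When $b\ge0$ and $b'>0$, the index is infinite. Neal conjectured that these priors give absolutely continuous distributions. Theorem 1 shows that the densities are infinitely differentiable, in every dimension. More generally, under (1), an infinite index is both necessary and sufficient for this.

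## 4 Proof of Theorem 1

The plan is to show that the fluctuation of $\mu$ on a small cube is comparable to the square root of the sum of squared cluster masses in that cube. I first find how large these sums are.

### 4.1 How cluster masses are spread over cubes

Assume in this subsection that $c<\infty$. Let $D$ be a non-empty finite union of dyadic cubes. For large $n$, define

$$N_n(q,\beta)=2^{np(1-1/q)}\Big(\sum_{Q\subset D}Z_Q^{\,q/\beta}\Big)^{1/q},$$

where $Q$ runs over the dyadic cubes of side $2^{-n}$, and infinite exponents are read as maxima. This is the $L^q(D)$ norm of the function equal to $2^{np}Z_Q^{1/\beta}$ on $Q$. It is non-increasing in $\beta$ and, up to a constant factor, non-decreasing in $q$.

**Lemma 3.** *For $1<\beta\le q\le\infty$, almost surely $N_n(q,\beta)\le2^{-n(\min\{g(q),g(\beta)\}-o(1))}$.*

*Proof.* If $\beta>q_*$, replacing $\beta$ by $q_*$ can only increase the left side, and leaves the minimum equal to $g(q)$. So assume $\beta\le q_*$.

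Let $R=\lceil n+u_n\rceil+1$. Apply Lemma 2 to (5), using the times in $\mathcal T\cap[0,t_n]$, of which there are at most $R$. Take $\lambda=R^2$, and $B=2^{-i}$ for each integer $0\le i\le R^2$. Since $Y^*(Q)\le1$, a union bound over $i$ and $Q$, together with the Borel-Cantelli lemma, shows that for large $n$

$$Z_Q\le2R^3\big(Y^*(Q)+2^{-R^2}\big)\quad\text{for all }Q\subset D. \tag{10}$$

Between consecutive times in $\mathcal T$, the function $A$ rises by at most one and $1-t$ falls by a factor of at most four. Also $\sum_{j\subset v}m_j^\beta\le m_v^\beta$. For $v$ at time $s$, put $y_v=m_v^\beta e^{-\kappa(\beta)(u_n-A(s))}$. Then (5) and (6) give

$$\sum_QY_v(Q)\le Cy_v,\qquad\max_QY_v(Q)\le Cy_v\,\rho(s).$$

The $\ell^{q/\beta}$ norm of $Y_v(\cdot)$ is therefore at most $Cy_v\rho(s)^{1-\beta/q}$. The same bound holds for $E_z(\cdot)$, where $z$ is the cluster at time zero. Bound the supremum over the clusters at each time by their $\ell^{q/\beta}$ norm, sum over times, and use Lemma 1(a). With (10), this gives

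$$N_n(q,\beta)\le CR^4\Big(2^{np-R^2/\beta}+\max_{0\le s\le t_n}2^{np(1-1/q)}\,e^{-(h(q)-h(\beta))A(s)-h(\beta)u_n}\,\rho(s)^{1/\beta-1/q}\Big).$$

The contribution of the first term decays faster than any exponential in $n$. For the second, fix $0<\epsilon<h(\beta)$, and write $1-s=4^{-\theta n}$ with $0\le\theta\le1$. We have $h(q)\ge h(\beta)$ and $R^4\le Cn^4e^{\epsilon u_n}$, and also

$$A(s)\ge(c-\epsilon)\,\theta n\log4-C,\qquad u_n\ge(c-\epsilon)\,n\log4-C.$$

Substituting these bounds the contribution of $s$ by $Cn^4\,2^{-n(\theta g(q)+(1-\theta)g(\beta)-O(\epsilon))}$, uniformly in $\theta$. Since $\epsilon$ is arbitrary, the lemma follows. ∎

For lower bounds, I need a deterministic infinite set $\mathcal N$ of generations along which

$$u_n/n\to c\log4\quad\text{and}\quad u_{n+1}-u_n\ \text{is bounded.} \tag{11}$$

Put $c'=c\log4=\liminf u_n/n$, and take a sequence of $k$ along which $u_k/k\to c'$. Let $n$ be the largest index below $k$ with $u_{n+1}-u_n\le c'+1$. Infinitely many indices satisfy this inequality, so $n\to\infty$ with $k$. For large $k$,

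$$u_{n+1}\le u_k-(c'+1)(k-n-1)\le(n+1)\,u_k/k.$$

These values of $n$ therefore satisfy (11).

**Lemma 4.** *For $1<q\le\infty$, almost surely $N_n(q,2)\le2^{-n(s(q)-o(1))}$, and along $\mathcal N$ also $N_n(q,2)\ge2^{-n(s(q)+o(1))}$.*

*Proof.* By Lemma 1 and (11), for each $1<\beta\le\infty$,

$$N_n(\beta,\beta)=2^{-n(g(\beta)+o(1))}\quad\text{along }\mathcal N. \tag{12}$$

If $q\ge2$, the upper bound is Lemma 3. The lower bound follows from (12), since $N_n(q,2)$ is at least $N_n(q,q)$ and at least $\delta N_n(2,2)$.

If $q<2$, let $q_0$ maximize $g$ on $[q,2]$. The upper bound follows from $N_n(q,2)\le CN_n(q_0,q_0)$ and Lemma 3. For the lower bound, take a small $\eta>0$ and define

$$\frac1{q'}=\frac1{q_0}-\eta\Big(\frac1q-\frac1{q_0}\Big),\qquad\frac1{\beta'}=\frac1{q_0}+\eta\Big(\frac1{q_0}-\frac12\Big).$$

Then $1<\beta'\le q_0\le q'<\infty$. Hölder's inequality, applied first within cubes and then across them, gives

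$$N_n(q_0,q_0)^{1+\eta}\le N_n(q,2)^\eta\,N_n(q',\beta'). \tag{13}$$

If $q_0>q$ then $g'(q_0)\ge0$, and otherwise $q'=q_0$. If $q_0<2$ then $g'(q_0)\le0$, and otherwise $\beta'=q_0$. In all cases, $\min\{g(q'),g(\beta')\}\ge g(q_0)-o(\eta)$ as $\eta\to0$. Inserting (12) and Lemma 3 in (13), we find that

$$\limsup_{n\in\mathcal N}\ -n^{-1}\log_2N_n(q,2)\le g(q_0)+o(\eta)/\eta.$$

Now let $\eta\to0$ along a sequence. ∎

### 4.2 Proof of smoothness

I use the wavelet description of Besov spaces (Meyer 1992, Chapters 3 and 6). For any positive integer $r$, there is an orthonormal wavelet basis generated by finitely many real, compactly supported $C^r$ functions $\psi$, each orthogonal to the polynomials of degree at most $r$. For $Q=2^{-n}(i+[0,1)^p)$, put

$$\psi_Q(x)=\psi(2^nx-i),\qquad d_Q=2^{np}\int\psi_Q\,d\mu,$$

and let $d_n$ be the function equal to $d_Q$ on each such $Q$. For $|s|<r$, a finite measure $\mu$ is in $B^s_q$ if and only if $\|d_n\|_{L^q}=O(2^{-ns})$ for each $\psi$.

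Because the wavelets have compact support, this criterion can be localized. If $\mu$ is locally in $B^s_q$ on $U$, and the closure of $D$ lies in $U$, then $\|d_n\|_{L^q(D)}=O(2^{-ns})$. Conversely, if this bound holds for every $D$ and each $\psi$, then $\mu$ is locally in $B^s_q$ on $\mathbb R^p$.

Fix $q>1$ and $0<\epsilon<1$, and let $k=\lfloor(1-\epsilon)n\rfloor$. The derivatives of order $r$ of $f_k$ are bounded by $C2^{k(p+r)}$. By Taylor's theorem and the vanishing moments of $\psi$,

$$\big|\mathbb E[d_Q\,|\,\mathcal F_k]\big|\le C2^{-nr}2^{k(p+r)}\le C2^{np-\epsilon rn}.$$

For $|v|=k$, restrict $\mu_v$ to the ball of radius $n2^{-k}$ about $X_v$. The total mass that this removes from $\mu$ has conditional expectation at most $Ce^{-n^2/3}$. Almost surely, it is therefore at most $e^{-n^2/4}$ for large $n$.

After this restriction, and given $\mathcal F_k$, the integral of $\psi_Q$ is a sum of independent terms bounded by $Cm_v$. For large $n$, a term vanishes unless $X_v$ is within $2n2^{-k}$ of $Q$. By Hoeffding's inequality, the sum differs from its conditional mean by at most

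$$Cn\Big(\sum_{|v|=k,\ \operatorname{dist}(X_v,Q)\le2n2^{-k}}m_v^2\Big)^{1/2},$$

except with probability $2e^{-n^2}$. Almost surely, this bound holds for all $Q\subset D$ once $n$ is large. The clusters in the last sum occupy $O(n^p)$ cubes of side $2^{-k}$. The triangle inequality thus gives

$$\|d_n\|_{L^q(D)}\le Cn^{p+1}2^{p(n-k)}N_k(q,2)+C2^{np-\epsilon rn}, \tag{14}$$

where $N_k$ is computed for a larger set $D$.

If $c<\infty$, take $r$ large and apply Lemma 4. This gives $s_{\mathbb R^p}(q)\ge(1-\epsilon)s(q)-p\epsilon$ for every $\epsilon$, and hence $s_U(q)\ge s(q)$ for all $U$.

If $c=\infty$, then $N_k(\infty,2)\le2^{kp}\|m(t_k)\|_2$ decays faster than any exponential, by Lemma 1(a). So (14) puts $\mu$ locally in $B^s_\infty$ for every $s$, and it has an infinitely differentiable density.

### 4.3 Proof that there is no greater smoothness

Let $c<\infty$ and $n\in\mathcal N$, and fix one wavelet $\psi$. For $|v|=n$ with $X_v\in Q$, put $\xi_v=\int\psi_Q\,d\mu_v$. Then

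$$|\xi_v|\le C\quad\text{and}\quad\operatorname{Var}(\xi_v\,|\,\mathcal F_n)\ge\delta. \tag{15}$$

To see the second bound, note that this variance equals the covariance of the values of $\psi_Q$ at the first two data points in $v$. Given that their paths separate at time $t$, the means are unaffected, and the covariance is the variance of $(\phi_{1-t}*\psi_Q)(X(t))$, where $X$ is a Brownian motion started from $X_v$ at time $t_n$. This is the variance of a martingale, so it is non-decreasing in $t$. At $t=t_{n+1}$, it is the variance of $\phi_{1/4}*\psi$ under $N(y,\frac34I)$, for some $y\in[0,1]^p$. That variance is continuous in $y$, and is positive because $\phi_{1/4}*\psi$ is not constant. Finally, the two paths stay together until $t_{n+1}$ with probability $e^{-\kappa(2)(u_{n+1}-u_n)}$, which is bounded below by (11).

Let $S_Q=2^{np}(\sum_{X_v\in Q}m_v^2)^{1/2}$. Given $\mathcal F_n$ and the $\mu_v$ with $X_v\notin Q$, we can write

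$$d_Q=b+\sum_{X_v\in Q}2^{np}m_v\big(\xi_v-\mathbb E[\xi_v\,|\,\mathcal F_n]\big), \tag{16}$$

where $b$ is fixed and the terms are independent. By (15), the sum has variance at least $\delta S_Q^2$ and fourth moment at most $CS_Q^4$. So, whatever $b$ is, the conditional moments satisfy $\mathbb E\,d_Q^2\ge\delta S_Q^2$ and $\mathbb E\,d_Q^4\le C(\mathbb E\,d_Q^2)^2$. The Paley-Zygmund inequality gives $P(|d_Q|\ge\delta S_Q\,|\,\mathcal F_n)\ge\delta$.

For $q<\infty$, weight the cubes in $D$ by $S_Q^q$. The weighted fraction of cubes with $|d_Q|\ge\delta S_Q$ has conditional mean at least $\delta$, so it is at least $\delta/2$ with conditional probability at least $\delta/2$. For $q=\infty$, use the cube with the largest $S_Q$. In both cases,

$$P\big(\|d_n\|_{L^q(D)}\ge\delta N_n(q,2)\ \big|\ \mathcal F_n\big)\ge\delta. \tag{17}$$

Let $q>1$, $s>s(q)$, and $r>|s|$. For $M<\infty$, consider the event

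$$\mathcal E=\Big\{\sup_n\,2^{ns}\|d_n\|_{L^q(D)}\le M\Big\}. \tag{18}$$

By (17) and Lemma 4, almost surely $P(\mathcal E\,|\,\mathcal F_n)\le1-\delta$ for all large $n\in\mathcal N$. But $\mu$ is determined by the paths before time one, so $P(\mathcal E\,|\,\mathcal F_n)\to1_{\mathcal E}$ by Lévy's zero-one law. Hence $P(\mathcal E)=0$. Taking countably many $M$, $s$, and $D$ shows that almost surely $s_U(q)\le s(q)$ for all $U$.

We now have $s_U(q)=s(q)$ simultaneously for all $U$ and all rational $q>1$. For $q\le q'$, the local Besov embeddings give

$$s_U(q')\le s_U(q)\le s_U(q')+p\,(1/q-1/q').$$

So $s_U(q)$, like $s(q)$, is a continuous function of $1/q\in[0,1]$. Equality therefore holds for every $q$. ∎

## 5 Proof of Theorem 2

Now $u_n=nc\log4$. Theorem 1 covers the case $\alpha>g(\infty)$, so assume that $\alpha\le g(\infty)=2\gamma c-p$. For $|v|=n$, define

$$w_v=2^{n(p+\alpha)}m_v,\qquad V_v=-\log m_v-\gamma u_n.$$

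The *weight* $w_v$ measures the contribution of $v$ to a $C^\alpha$ norm, and $w_v\le e^{-V_v}$ by the assumption on $\alpha$. When $\alpha=g(\infty)$, the largest weight in a generation does not decay exponentially, so the estimates of Section 4 are too coarse. I will instead group the clusters of all generations by weight, letting

$$I_\ell=\{v:\ e^{-\ell}\le w_v<e^{1-\ell}\},\qquad\ell\in\mathbb Z.$$

Fix $L$, and call $v$ *tame* if $V\ge-L$ at $v$ and at all its ancestors. Since $\sum_{|v|=n}e^{-q_*V_v}=W_{q_*}(t_n)$ is almost surely bounded, the event $\Omega_L$ that all clusters are tame has probability tending to one as $L\to\infty$. It suffices to work on $\Omega_L$. Below, "for large $\ell$" means "almost surely on $\Omega_L$, for all sufficiently large $\ell$", and constants may depend on $L$.

### 5.1 Counting heavy clusters

The values $V_v$ form a branching random walk. Let $\zeta_n$ be the random walk from zero whose steps satisfy $\mathbb EF(\zeta_1)=\mathbb E\sum_{|v|=1}e^{-q_*V_v}F(V_v)$. Induction on $n$ gives the many-to-one formula (see Shi 2015): for $F\ge0$,

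$$\mathbb E\sum_{|v|=n}F(V_{v_0},\dots,V_{v_n})=\mathbb E\big[e^{q_*\zeta_n}F(\zeta_0,\dots,\zeta_n)\big],$$

where $v_0,\dots,v_n=v$ is the line of descent of $v$. By (F2), $\log\mathbb Ee^{-\lambda\zeta_1}=u_1\big(\gamma(q_*+\lambda)-\kappa(q_*+\lambda)\big)$ for small $|\lambda|$. The steps therefore have mean zero and finite positive variance.

Let $\Lambda$ count the visits of $\zeta$ to $[-L,\ell]$ before it first falls below $-L$. By the central limit theorem, when $\ell$ is large enough, a walk started anywhere in this interval is below $-L$ after $\ell^2$ steps with probability at least $\delta$. The strong Markov property gives $P(\Lambda>j\ell^2)\le(1-\delta)^j$. Hence

$$\mathbb E\,\#\{v\text{ tame}:V_v\le\ell\}\le e^{q_*\ell}\,\mathbb E\Lambda\le C\ell^2e^{q_*\ell}. \tag{19}$$

Similarly, the expected number of tame clusters that are the $(\ell^4+1)$th on their line of descent to have $V\le\ell$ is at most $e^{q_*\ell}(1-\delta)^{\ell^2}$. Fix an integer $K>q_*$. Markov's inequality and the Borel-Cantelli lemma show that, for large $\ell$:

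(i) $I_\ell$ has at most $e^{K\ell}$ members.

(ii) No line of descent contains more than $\ell^4$ clusters with $V\le\ell$.

On $\Omega_L$, every $I_\ell$ is almost surely finite, and $I_\ell$ is empty for $\ell<-L$. It follows that almost surely

$$\max_{|v|=n}w_v\to0. \tag{20}$$

The bound (19) and the Borel-Cantelli lemma also give the following principle.

(iii) Suppose that each tame $v$ with $V_v\le C\ell$ is assigned an event whose probability given $\mathcal F_{|v|}$ is at most $\exp(C\ell-\delta\ell^2)$. Then for large $\ell$, none of these events occurs.

### 5.2 Overlap between heavy clusters

In this subsection and the next, assume (9). Say that $v\in I_\ell$ is *near* $x$ if $|x-X_v|\le\ell2^{-|v|}$. I claim that for large $\ell$:

(iv) If $v,v'\in I_\ell$ are near the same point, and $|v|\le|v'|$, then they have the same ancestor $z$ in generation $\max(0,|v|-4K\ell)$.

To prove this, condition on the fragmentation, which determines $I_\ell$. Suppose that $v$ and $v'$ have different ancestors in generation $k=|v|-4K\ell>0$. Then $X_v-X_{v'}$ has an independent $N(0,\frac34 4^{-k}I)$ summand. So $|X_v-X_{v'}|\le2\ell2^{-|v|}$ has conditional probability at most $C(\ell2^{-4K\ell})^p$. By (i), there are at most $e^{2K\ell}$ pairs. Since $e^2<2^4$, the resulting bounds are summable in $\ell$, which proves (iv).

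Weights grow by a factor of at most $2^{p+\alpha}$ per generation. The ancestor $z$ in (iv) therefore has $V_z\le-\log w_z\le K'\ell$, for a fixed integer $K'$. Given $x$, take $v'$ to be a member of $I_\ell$ near $x$ from the latest possible generation. Every member of $I_\ell$ near $x$ is then either in a generation before $4K\ell$, or exactly $4K\ell$ generations after an ancestor of $v'$ with $V\le K'\ell$. By (ii), for large $\ell$:

(v) For every $x$, at most $C\ell^4$ generations contain a member of $I_\ell$ near $x$.

Next, choose $1<\beta<\min(2,q_*)$ with $g(\beta)>\alpha$. This is possible because $g(\min(2,q_*))\ge g(2)>\alpha$. I claim that for large $\ell$:

(vi) For every $x$ and $n$, at most $C\ell^{p+4}e^{\beta\ell}$ members of $I_\ell$ in generation $n$ are near $x$.

Take a tame $z$ with $V_z\le K'\ell$, a generation $n$ with $0\le n-|z|\le4K\ell$, and a dyadic cube $Q$ of side $2^{-n}$. Apply Lemma 2 at the times $t_{|z|},\dots,t_n$, to the numbers (5) multiplied by $2^{n\beta(p+\alpha)}$. Then $Z$ is the sum of $w_v^\beta$ over the descendants of $z$ in generation $n$ that lie in $Q$.

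The inequality $g(\beta)>\alpha$ says that $\beta(p+\alpha)-2c\kappa(\beta)<p$. So for $v$ in generation $k$, (6) gives

$$E_v\le w_v^\beta\,2^{p(n-k)}(\phi_{t_n-t_k}*1_Q)(X_v)\le Cw_v^\beta.$$

The children $j$ of $v$ satisfy $\sum_jw_j^\beta\le(2^{p+\alpha}w_v)^\beta$, so $Y^*$ is bounded on $\Omega_L$ by a constant. Also, the sum of $E_z$ over all $Q$ is at most $e^{\beta L}2^{4pK\ell}$.

Take $B=\ell$ and $\lambda=\ell^2$, and sum the bound of Lemma 2 over $Q$ and $n$. Given $\mathcal F_{|z|}$, the probability that some $Q$ and $n$ have both $Y^*\le\ell$ and $Z>\ell^3(4K\ell+1)$ is at most $\exp(C\ell-\ell^2)$. By (iii), for large $\ell$ we have $Z\le C\ell^4$ for all such $z$, $n$, and $Q$.

By (iv), the clusters counted in (vi) all descend from one such $z$. They lie in $O(\ell^p)$ cubes, and each has $w_v^\beta\ge e^{-\beta\ell}$. This proves (vi).

### 5.3 Convergence of the densities

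For $|v|=n$, define

$$G_v(y)=\sum_{j\text{ child of }v}\frac{m_j}{m_v}\,\phi_{1/4}\big(y-2^n(X_j-X_v)\big)-\phi_1(y).$$

Fix any multi-index $\nu$, and let $H_v=\partial^\nu G_v$. By (4),

$$\partial^\nu(f_{n+1}-f_n)=2^{n(|\nu|-\alpha)}\sum_\ell T_{n,\ell},\qquad T_{n,\ell}(x)=\sum_{v\in I_\ell,\ |v|=n}w_vH_v\big(2^n(x-X_v)\big). \tag{21}$$

Given $\mathcal F_n$, the $H_v$ are independent with mean zero. They and their gradients are bounded by a deterministic constant.

Split the children of $v$ according to whether $2^n|X_j-X_v|\le\ell/2$. Gaussian tail bounds then give

$$\mathbb E\Big[\sup_{|y|>\ell}|H_v(y)|\ \Big|\ \mathcal F_n\Big]\le Ce^{-\ell^2/10}.$$

By Markov's inequality and (iii), for large $\ell$ this supremum is at most $e^{-\ell^2/20}$ for all $v\in I_\ell$. By (i), at any $x$, the terms from members of $I_\ell$ that are not near $x$ then have absolute values summing to at most $e^{-\ell}$, over all generations together.

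Now consider the terms of $T_{n,\ell}(x)$ that come from clusters near $x$. Their number, $J$, is $\mathcal F_n$-measurable. By Hoeffding's inequality, their sum is at most $C\ell e^{-\ell}\sqrt J$ in absolute value, except with conditional probability $2e^{-\ell^2}$. Each $v\in I_\ell$ in generation $n$ is near at most $e^{C\ell}$ points of the grid $2^{-n}e^{-K\ell}\mathbb Z^p$. Assign to $v$ the event that the bound fails at one of these points. By (iii), for large $\ell$ the bound holds for every $n$ at every point of the corresponding grid.

By (i), $T_{n,\ell}$ has Lipschitz constant at most $C2^ne^{(K-1)\ell}$, so moving from any point to the closest grid point changes it by at most $Ce^{-\ell}$. Using (vi) and $\beta<2$, we obtain, for large $\ell$,

$$\sup_{n,x}|T_{n,\ell}(x)|\le C\ell^{3+p/2}e^{-(1-\beta/2)\ell}+Ce^{-\ell}\le e^{-\delta\ell}.$$

With (v), this gives $\sup_x\sum_n|T_{n,\ell}(x)|\le C\ell^4e^{-\delta\ell}+e^{-\ell}$. The remaining values of $\ell$ involve only finitely many clusters. Therefore

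$$\sum_\ell\ \sup_x\sum_n|T_{n,\ell}(x)|<\infty. \tag{22}$$

Each $I_\ell$ meets only finitely many generations, so (21) and (22) show that $\partial^\nu f_n$ converges uniformly whenever $|\nu|\le\alpha$. The limit $f$ of the $f_n$ thus has bounded continuous derivatives up to order $\lfloor\alpha\rfloor$. It is the density of $\mu$, since $\int\chi f_n\,dx=\mathbb E[\int\chi\,d\mu\,|\,\mathcal F_n]\to\int\chi\,d\mu$ for continuous $\chi$ with compact support.

Suppose finally that $\theta=\alpha-\lfloor\alpha\rfloor>0$, and that $|\nu|=\lfloor\alpha\rfloor$. Applying (21) and (22) to $\nu$ and to the multi-indices of one higher order gives

$$|\partial^\nu f(x)-\partial^\nu f(x')|\le C\sum_{n\ge0}\min\big(2^{-n\theta},\,2^{n(1-\theta)}|x-x'|\big)\le C|x-x'|^\theta.$$

So $f\in C^\alpha$, and (9) is sufficient.

### 5.4 Necessity of the conditions

Theorem 1 deals with $\alpha>\min\{g(2),g(\infty)\}$. The only case left is $\alpha=g(2)\le g(\infty)$. Here $q_*>2$, since $g$ is strictly decreasing on $[q_*,\infty]$.

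Fix $D$, and a wavelet with $r>\alpha$. Lemma 1(b) with $\beta=2$ gives $\liminf_n 2^{n\alpha}N_n(2,2)>0$. If $Q_n$ is the cube of side $2^{-n}$ in $D$ with the largest $S_Q$, it follows that almost surely

$$\liminf_n\,2^{n\alpha}S_{Q_n}>0.$$

Condition (11) now holds along all $n$, so (15) applies. The sum in (16) for $Q_n$ has standard deviation at least $\delta S_{Q_n}$. By (20), its terms are uniformly $o(2^{-n\alpha})$. The Berry-Esseen theorem shows that its standardized conditional distribution tends to $N(0,1)$. Using the upper tail when $b\ge0$ and the lower tail otherwise, we get for every $M$

$$\liminf_nP\big(|d_{Q_n}|>M2^{-n\alpha}\ \big|\ \mathcal F_n\big)>0\quad\text{almost surely.}$$

By Lévy's zero-one law, the event (18) with $s=\alpha$ and $q=\infty$ has probability zero. Taking countably many $M$ and $D$ shows that almost surely $\mu$ is locally in $B^\alpha_\infty$ on no non-empty open set. ∎

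## 6 Relationships to other priors for distributions

### 6.1 Pitman-Yor diffusion trees

The priors of Knowles and Ghahramani (2011) have a discount parameter $d$ and a concentration parameter $\vartheta$. A path leaves a segment used by $m$ earlier paths at rate $a(t)\Gamma(m-d)/\Gamma(m+1+\vartheta)$. At a fork with $k$ branches, reached by $m$ earlier paths, it takes a branch used by $n_i$ of them with probability $(n_i-d)/(m+\vartheta)$. It starts a new branch with probability $(\vartheta+kd)/(m+\vartheta)$. The Dirichlet diffusion tree has $d=\vartheta=0$.

**Theorem 3.** *For $0\le d<1$ and $\vartheta\ge-2d$, Theorems 1 and 2 hold for the Pitman-Yor diffusion tree, with $q_*$, $\gamma$, $h$, and $g$ computed from*

$$\kappa(q)=\frac1{\Gamma(1+d+\vartheta)}\int_0^1(1-x^{q-1})\,x^{-d}(1-x)^{d+\vartheta-1}\,dx. \tag{23}$$

*Proof.* It suffices to check (F1) to (F4). The factorization in Lemma 1 of Knowles and Ghahramani (2011) shows that, on the clock $A(t)$, clusters split independently at rates that depend only on the sizes of the parts. They therefore form a homogeneous fragmentation.

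A cluster of $m$ paths splits at total rate $\sum_{i=1}^{m-1}\Gamma(i-d)/\Gamma(i+1+\vartheta)$, which equals $\kappa(m)$ by the beta integral. The mass of the cluster containing the first path thus has $(m-1)$th moment $e^{-\kappa(m)A(t)}$. Distributions on $[0,1]$ are determined by their moments. So minus the logarithm of this mass is, on the clock $A(t)$, the subordinator with Laplace exponent $\kappa(1+\cdot)$. By (23), this subordinator has neither drift nor killing. The fragmentation therefore loses no mass, and (F1) to (F3) follow as in Section 2.1.

For (F4), suppose first that $\vartheta>-2d$. Infinitely many paths reach the fork at which the first two paths separate. The $(m+1)$th to do so starts a new branch with probability at least $(\vartheta+2d)/(m+\vartheta)$, and these bounds have infinite sum. If instead $\vartheta=-2d$, path $m+1$ leaves the tree at rate at least $a(t)\Gamma(m-d)/\Gamma(m+1-2d)$. This is of order $a(t)m^{d-1}$, so the argument in Section 2.1 applies. ∎

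For all these priors, $a(t)=c/(1-t)$ gives a continuous density exactly when $2\gamma c\ge p$. This is because $\gamma<2h(2)$ by concavity of $\kappa$, so that $g(\infty)\ge0$ implies $g(2)>0$.

### 6.2 Polya trees

One of Neal's reasons for preferring diffusion trees to Polya trees was that Polya tree densities jump at the division points of a fixed partition. Theorem 2 shows how far this advantage extends. A diffusion tree has no fixed division points, but with $a(t)=c/(1-t)$ and $c<p/(2\gamma)$, any density it produces is discontinuous everywhere. It gives continuous densities only once $c$ reaches $p/(2\gamma)$.

## 7 Discussion

These results let one choose a divergence function to match beliefs about smoothness. In the family $c/(1-t)$, a Dirichlet diffusion tree has a density with $k$ continuous derivatives exactly when $c\ge(p+k)/(2\gamma)$ and $c>k+p/2$. A prior for $c$ that is meant to allow continuous densities should therefore be scaled with the dimension. By contrast, Neal's second family always gives infinitely differentiable densities, however small the positive coefficient of $(1-t)^{-2}$ may be.

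Some finer questions are not treated here. Theorem 1 does not say whether the exponent $s(q)$ is attained for finite $q$, nor whether a density exists when the index is at most $3p/\pi^2$. Theorem 2 settles the boundary cases for $q=\infty$, but only for $a(t)=c/(1-t)$. For other divergence functions with index $p/(2\gamma)$, I expect continuity to depend on the lower-order behaviour of $A(t)$, and I do not have a criterion that covers them all.
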